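# Exact Guarantees for Static Pricing of Heterogeneous Vehicle Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a vehicle sharing network with $N$ locations whose vehicles are not interchangeable. Demand, revenue, and travel times may depend on a vehicle's type and on a state that changes between trips, such as its charge. Revenue rates are concave, travel times are general, the states of each type form a strongly connected network, and the platform selects the vehicle it offers before learning the customer's destination. A static policy fixes all prices, fixes a pause between trips for each type, and offers a random idle vehicle. For $n$ identical vehicles, Elmachtoub and Shi (2026) determined the worst-case ratio $\gamma_{n,N}$ of static to optimal dynamic revenue.

We prove that for $N\ge10$, the worst-case ratio over all fleets with at most $C$ vehicles and at least $c$ of each type is exactly $\min_{c\le n\le C}\gamma_{n,N}$. Thus the worst heterogeneous fleet is no worse than the worst homogeneous one, and $c=C$ gives the earlier guarantee. For unrestricted fleets and every $N\ge3$, the exact ratio is $m/(2m-1)$ with $m=\min\{C,N\}$. These results persist with redirection and charging. If dispatch may depend on the destination, vehicles differ only by type, and $c\ge N$, we determine the ratio within an additive $N/c$.

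## 1. Introduction

Shared fleets usually contain several kinds of vehicles. Bike systems mix classic and electric bikes, car sharing services offer several sizes, and the trips a robotaxi can serve depend on its remaining charge. An optimal dynamic pricing policy must follow the position and condition of every vehicle. It is therefore useful to know exactly how much revenue can be lost by fixing prices in advance.

For $C$ identical vehicles and $N$ locations, the answer is known. Waserhole and Jost (2016) proved a guarantee of $C/(C+N-1)$ without travel times. Banerjee et al. (2022) and Benjaafar and Shen (2023) obtained guarantees with travel times. Elmachtoub and Shi (2026) then found the exact worst-case ratio,
$$
\gamma_{C,N}=\frac{\sum_{j=0}^{C-1}\frac{(C-m)^j}{j!}\binom{m+C-j-2}{C-j-1}}{\sum_{j=0}^{C}\frac{(C-m)^j}{j!}\binom{m+C-j-1}{C-j}},\qquad m=\min\{C,N\}.
$$
Their static policy averages the optimal dynamic policy, and it scales all flows of that policy by one common factor.

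With several types, there is no common factor. The types compete for customers, and averaging can leave a rare type with about a $1/N$ fraction of its flow. Dividing the customers among the types in advance removes the competition, but the resulting guarantee vanishes when a type has far fewer than $N$ vehicles.

We restore a common factor with fixed pauses and find the best factor that can be guaranteed. Suppose that the offered vehicle is chosen before the destination is known, which is no restriction for identical vehicles. For $N\ge10$, the exact guarantee over fleets with at most $C$ vehicles and at least $c$ of each type is $\min_{c\le n\le C}\gamma_{n,N}$ (Theorem 1). It does not depend on the number of types or vehicle states. The formula also holds for $3\le N\le9$, except possibly when $N<c<49N$. For $N\ge10$ and any fixed type sizes $C_k\ge N$, the exact guarantee is $\min_k\gamma_{C_k,N}$ (Theorem 2). The benchmark may depend on the whole history and need not be ergodic. We also treat redirection and charging (Theorem 3), and bound the effect of destination-aware dispatch (Theorem 4).

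### 1.1. Related Literature

The closest work is Elmachtoub and Shi (2026). We use their averaged prices, their constraint from Little's law, their analysis of one type, and a variant of their tight instance. Their approach builds on Besbes et al. (2022) and Elmachtoub and Shi (2023) for reusable resources. Balseiro et al. (2021) give asymptotically optimal dynamic prices for hub-and-spoke networks, and Zhang et al. (2025) give asymptotically optimal policies for heterogeneous weakly coupled decision processes.

Our analysis concerns closed product-form networks with several routing chains. The integral form of the normalizing constant goes back to McKenna and Mitra (1982); see also Casale (2017). Tuning a product-form network through its normalizing constant appears, for example, in Sanders et al. (2012). Zahorjan (1983) and Whitt (1984) compare open and closed models, and the bound in our Lemma 3 is the usual cycle time formula for a network with open background traffic (Lazowska et al. 1984). We show that it remains an upper bound when the background traffic is closed. The proof uses a theorem of Ball (1988) in the limiting case studied by Gardner and Zhang (1998) and Langharst (2026).

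## 2. Model and Preliminaries

There are $N$ locations and $K$ vehicle types, with $C_k$ vehicles of type $k$. Type $k$ has its own finite, strongly connected directed graph $(\mathcal S_k,\mathcal A_k)$ with at least one arc. Loops and parallel arcs are allowed. A *state* $s\in\mathcal S_k$ records the location $\ell(s)\in[N]$ of an idle vehicle and any other relevant attribute. An arc $e$ is a trip that a vehicle in state $o(e)$ can serve, after which the vehicle is in the state at the head of $e$.

Prices are expressed as effective arrival rates $\lambda^e\in[0,\Lambda_e]$, where $\Lambda_e>0$. The revenue rate $r^e$ is continuous and concave on this interval. The travel time of trip $e$ has a general distribution with finite mean $\tau_e\ge0$, and is independent of the history when the trip starts. All vehicles are initially idle.

Each customer is offered at most one vehicle, selected before the destination is known. Formally, a *dynamic policy* uses the history to choose rates $\lambda_v^e$ and an offer probability $\phi_v$ for every idle vehicle $v$. The offer probabilities at each location sum to at most one. A vehicle $v$ in state $s$ starts each trip $e$ with $o(e)=s$ at rate $\phi_v\lambda_v^e$, and earns revenue at rate $\phi_v\sum_{e:o(e)=s}r^e(\lambda_v^e)$.

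A *static policy* fixes a rate $\lambda^e$ for each arc and a pause $\delta_k\ge0$ for each type. After every trip, a type-$k$ vehicle is unavailable for $\delta_k$ time units. Each location offers one of its available vehicles uniformly at random.

The value of a policy is the limit superior of its expected average revenue. Let $\mathcal R^*$ and $\mathcal R^{sta*}$ be the suprema over dynamic and static policies. For integers $1\le c\le C$, let $\Omega_{c,C,N}$ be the family of instances with $\sum_kC_k\le C$, $\min_kC_k\ge c$, and $\mathcal R^*>0$. We seek
$$
\inf_{\Omega_{c,C,N}}\frac{\mathcal R^{sta*}}{\mathcal R^*}.
$$
The instances of Elmachtoub and Shi (2026) have $K=1$ and $\mathcal S_1=[N]$.

### 2.1. Product Form under a Static Policy

We write $|x|=\sum_ix_i$, $w^x=\prod_iw_i^{x_i}$, and $x!=\prod_ix_i!$, and denote unit vectors by $\mathbf e_i$. For nonnegative $(w,\rho)\ne0$, define
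$$
G_n(w,\rho)=\sum_{x\in\mathbb Z_+^N:\,|x|\le n}w^x\frac{\rho^{n-|x|}}{(n-|x|)!},\qquad R_n=\frac{G_{n-1}}{G_n},\qquad R_0=0. \tag{1}
$$
Then $\gamma_{n,N}=R_n(\mathbf 1_m,n-m)$, where $m=\min\{n,N\}$ and $\mathbf 1_m$ has $m$ ones and otherwise zeros. We use four known facts.

* **(F1)** $R_n$ is nonincreasing in each argument, and $R_n(w,\rho)\ge\gamma_{n,N}$ if $w\in[0,1]^N$ and $|w|+\rho\le n$. Also $\gamma_{n,N}\ge\max\{\frac{n}{2n-1},\frac{\sqrt n}{\sqrt n+\sqrt N}\}$, and $\gamma_{n,N}=\frac n{2n-1}$ for $n\le N$ (Elmachtoub and Shi 2026, Lemmas 3, 4, and 6).
* **(F2)** $1/R_n$ is convex and homogeneous of degree one (Elmachtoub and Shi 2026, Lemma 8).
* **(F3)** $R_n$ is nondecreasing and concave in $n\ge0$ (Shanthikumar and Yao 1988).
* **(F4)** Let $X^{(n)}$ take the value $x$ with probability proportional to its term in $G_n$. If $\chi$ is coordinatewise nondecreasing, then $\mathbb E\chi(X^{(n)})$ is nondecreasing in $n$. This is the theorem of Efron (1965), applied to independent geometric and Poisson variables conditioned on their sum.

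A static policy with positive rates can be written as $\lambda^e=f_e/y_{o(e)}$, where $y>0$ and $f>0$ is a circulation on each type's graph. For a vehicle $v$ of type $k$, put
$$
\alpha_{ki}=\sum_{s\in\mathcal S_k:\,\ell(s)=i}y_s,\qquad a_{vi}=\frac{\alpha_{ki}}{C_k},\qquad d_v=\frac1{C_k}\sum_{e\in\mathcal A_k}f_e(\tau_e+\delta_k). \tag{2}
$$
Quantities that depend on a vehicle only through its type will carry either index.

Locations are processor-sharing queues, and trips together with their pauses are infinite-server queues. By Baskett et al. (1975) and Barbour (1976), the long-run probability of a configuration with $x_i$ available vehicles at location $i$ is proportional to $x!$ times one weight per vehicle. The weight is $y_s/C_k$ for a vehicle available in state $s$, and $d_v$ for an unavailable vehicle.

Let $T=(T_1,\dots,T_N)$ have independent exponential coordinates with mean one. Since $\mathbb ET^x=x!$, the normalizing constant is $Z$ below. We also define a factor $\theta_v$ for each vehicle:
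$$
Y_v(t)=d_v+\sum_ia_{vi}t_i,\qquad Z=\mathbb E\prod_vY_v(T),\qquad \theta_v=\frac1Z\,\mathbb E\prod_{u\ne v}Y_u(T). \tag{3}
$$
An available vehicle is offered with probability $1/x_i$, and $x_i!/x_i=(x_i-1)!$. Hence $v$ is on offer in state $s$ for a fraction $\theta_vy_s/C_k$ of the time. The revenue of the policy is therefore
$$
\sum_k\theta_k\sum_{e\in\mathcal A_k}y_{o(e)}\,r^e\big(f_e/y_{o(e)}\big). \tag{4}
$$

We need one more expression for $\theta_k$. Let $n=C_k$ and $\rho=nd_k$. Let $P_k$ be the product of $Y_u$ over the vehicles of other types, and set $\Phi(x)=\mathbb E[P_k(T)T^x/x!]$. Expanding the powers of $Y_k$ in (3) gives
$$
\theta_k=\frac{\sum_{|x|\le n-1}\Phi(x)\,\alpha_k^x\,\rho^{n-1-|x|}/(n-1-|x|)!}{\sum_{|x|\le n}\Phi(x)\,\alpha_k^x\,\rho^{n-|x|}/(n-|x|)!}. \tag{5}
$$
For $K=1$ we have $\Phi\equiv1$, so $\theta_1=R_n(\alpha_1,\rho)$.

## 3. The Performance of Static Pricing

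We obtain prices from a relaxation in which $y_s$ is the fraction of time that a vehicle in state $s$ is on offer, and $f_e$ is the throughput of arc $e$. With $\alpha_{ki}$ as in (2), let
$$
\begin{aligned}
\bar{\mathcal R}=\max_{y,f\ge0}\quad&\sum_ey_{o(e)}\,r^e\big(f_e/y_{o(e)}\big)\\
\text{s.t.}\quad&f\text{ is a circulation},\qquad f_e\le\Lambda_ey_{o(e)}\ \text{ for all }e,\\
&\sum_k\alpha_{ki}\le1\ \text{ for all }i,\qquad |\alpha_k|+\sum_{e\in\mathcal A_k}f_e\tau_e\le C_k\ \text{ for all }k.
\end{aligned} \tag{6}
$$
Terms with $y_{o(e)}=0$ are zero. A feasible point is *positive* if all its coordinates are positive.

**Lemma 1.** *We have $\mathcal R^*\le\bar{\mathcal R}$, and $\bar{\mathcal R}$ is the supremum of the objective over positive feasible points.*

By (4), a guarantee $g$ follows if, for every positive feasible point, some pauses make $\theta_k=g$ for all $k$. This leads to our main result.

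**Theorem 1.** *Let $\Gamma_{c,C,N}=\min_{c\le n\le C}\gamma_{n,N}$. For $N\ge10$ and all $1\le c\le C$,*
$$
\inf_{\Omega_{c,C,N}}\frac{\mathcal R^{sta*}}{\mathcal R^*}=\Gamma_{c,C,N}. \tag{7}
$$
*For $N\le9$, equality (7) holds if $c=C$, if $C\le N$, or if $N\ge3$ and $c\notin(N,49N)$. For all $c$, $C$, and $N$,*
$$
\Gamma_{c,C,N}\ \ge\ \inf_{\Omega_{c,C,N}}\frac{\mathcal R^{sta*}}{\mathcal R^*}\ \ge\ \max\Big\{\frac C{2C-1},\frac{\sqrt c}{\sqrt c+\sqrt N}\Big\}. \tag{8}
$$

We do not determine the exact ratio in the remaining cases. All of them have $N\le2$, or have $3\le N\le9$ and $N<c<49N$.

**Comparison to Prior Guarantees.** For $c=C$, Theorem 1 gives $\gamma_{C,N}$, and the proof uses no pause. This recovers the guarantee of Elmachtoub and Shi (2026), now with vehicle states and without assumptions on the optimal policy. For $c<C$, equality (7) says that their constants also govern mixed fleets. For instance, with 20 locations and at least 2,000 vehicles of each type, the guarantee exceeds 90% for any number of types and charge levels.

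**Intuition on the Pauses.** Let type 1 be one vehicle with $\alpha_{1i}=1/N$ and zero travel times. Let type 2 have $n$ vehicles, $\alpha_{2i}=1-1/N$, and travel load $n-N+1$. Without pauses, $Y_2(t)^n\to e^{(1-1/N)(|t|-N)}$ as $n\to\infty$, and (3) gives $\theta_1\to1/N$. The large type builds long queues, and the single vehicle is rarely offered. Pausing the large type shortens these queues. The difficulty is to show that this can be done at no cost in the worst-case constant.

### 3.1. Proof of Theorem 1

Fix a positive feasible point of (6), the rates $\lambda^e=f_e/y_{o(e)}$, and a target $g\in(0,1)$. We choose the pauses by solving
$$
\max_d\ \log Z(d)-g\sum_kC_kd_k\qquad\text{s.t.}\quad d_k\ge1-|a_k|\ \text{ for all }k. \tag{9}
$$

**Lemma 2.** *Problem (9) has a solution, which corresponds to nonnegative pauses. At this solution, $\theta_k\le g$ for all $k$, and $\theta_k<g$ implies $d_k+|a_k|=1$.*

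*Proof.* On the feasible set, $Z$ is a positive polynomial, so the objective tends to $-\infty$ as $|d|\to\infty$. Thus a maximizer exists. The derivative in $d_k$ is $C_k(\theta_k-g)$, and the first-order conditions give the two assertions about $\theta_k$. The last constraint of (6) gives $C_kd_k\ge\sum_{e\in\mathcal A_k}f_e\tau_e$, so (2) determines a pause $\delta_k\ge0$. ∎

Call type $k$ *short* if $\theta_k<g$. We must show that no type is short. The next lemma says that a vehicle moves at least as fast as it would if the others took fixed shares of each location's demand, equal to their actual average shares.

**Lemma 3.** *Let $b_{vi}=\sum_{u\ne v}\theta_ua_{ui}$, and suppose that $b_{vi}<1$ for all $i$. Then*
$$
\frac1{\theta_v}\le d_v+\sum_{i=1}^N\frac{a_{vi}}{1-b_{vi}}.
$$

Let $\beta_{vi}=\sum_{u\ne v}a_{ui}\le1-a_{vi}$. Lemma 2 gives $b_{vi}\le g\beta_{vi}$, so
$$
\frac1{\theta_v}-d_v-|a_v|\ \le\ \sum_ia_{vi}\frac{g\beta_{vi}}{1-g\beta_{vi}}\ \le\ \frac{g\,|a_v|}{1-g}. \tag{10}
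$$
For a vehicle of a short type, the left side exceeds $(1-g)/g$. This is enough for the following targets.

**Lemma 4.** *No type is short in either of these cases:*

1. *$g=m/(2m-1)$, where $m\ge\max\{C,2\}$ or $m\ge\max\{N,3\}$;*
2. *$g=\sqrt c/(\sqrt c+\sqrt N)$.*

When every type has more than $N$ vehicles, (10) does not reach the exact constant. It does show that a short type holds nearly all the offer time in (6). The other types are then a small perturbation, and we compare the short type with a network that has only one type.

**Lemma 5.** *Suppose that $C_k\ge N$ and $g\le\gamma_{C_k,N}$ for all $k$. If $N\ge10$ and $g\ge1/2$, or if $N\ge3$ and $g\ge7/8$, then no type is short.*

The last lemma supplies matching instances.

**Lemma 6.** *Fix $N$, the sizes $C_1,\dots,C_K$, and a type $k$. The infimum of $\mathcal R^{sta*}/\mathcal R^*$ over instances with these sizes is at most $\gamma_{C_k,N}$.*

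We now combine the lemmas. Lemma 6 with one type gives the upper bound in (8).

If $c=C$, there is one type. Without a pause, (5) and (F1) give $\theta_1\ge\gamma_{C,N}$. Lemma 1 and (4) then give (7), and (F1) gives (8). Assume from now on that $C\ge2$. The lower bound in (8) follows from Lemma 4, with $m=C$ in its first part.

Suppose that $C\le N$, or that $N\ge3$ and $c\le N$. Then $m=\min\{C,N\}$ lies in $[c,C]$, and Lemma 4 gives the guarantee $m/(2m-1)=\gamma_{m,N}\ge\Gamma_{c,C,N}$.

Finally, suppose that $c>N\ge10$, or that $N\ge3$ and $c\ge49N$. Take $g=\Gamma_{c,C,N}$. By (F1), $g\ge1/2$ in the first case and $g\ge7/8$ in the second. Lemma 5 applies and proves (7). ∎

### 3.2. Fixed Fleet Sizes

The same lemmas give exact answers when the total size, or the whole composition, is prescribed.

**Theorem 2.**

1. *For $N\ge3$, the infimum of $\mathcal R^{sta*}/\mathcal R^*$ over all instances with exactly $C$ vehicles is $m/(2m-1)$, where $m=\min\{C,N\}$.*
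2. *For $N\ge10$ and given sizes $C_1,\dots,C_K\ge N$, the infimum is $\min_k\gamma_{C_k,N}$.*

*Proof.* For part 1, the case $C=1$ is in Theorem 1. Otherwise use Lemma 4, and apply Lemma 6 to a type of size $m$. For part 2, use Lemma 5 with $g=\min_k\gamma_{C_k,N}$, and apply Lemma 6 to a minimizing type. ∎

## 4. Computing the Static Policy

The policy does not require knowledge of an optimal dynamic policy. Its prices come from (6), whose objective is a sum of perspectives of concave functions. If the optimizer is not positive, mixing it with a positive feasible point loses arbitrarily little. The pauses come from (9). This is also a concave problem, since $e^{-|t|}\prod_vY_v(t)$ is jointly log-concave in $(t,d)\ge0$ and marginals of log-concave functions are log-concave (Prékopa 1973).

The convolution algorithm of Reiser and Kobayashi (1975) evaluates $Z$ and its gradient in $O(NK\prod_k(C_k+1))$ operations, which is polynomial in $N$ and $C$ for fixed $K$. The resulting policy need not be the best static policy for the given instance.

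## 5. Supply Redirection

We now add *empty moves*. An empty move $e$ takes an idle vehicle from state $o(e)$ to another state without a customer. It has a fixed nonnegative cost and an independent duration with finite mean $\tau_e>0$. Relocation and charging at an unconstrained charger are examples. Each type must have at least one trip, and its trips and moves together must form a strongly connected graph.

A dynamic policy may start a move at any time. A static policy starts each move with a fixed probability whenever a vehicle becomes available at its origin, and applies the pause after moves as well as trips. The objective is revenue minus cost.

**Theorem 3.** *Theorems 1 and 2 hold with empty moves, under the same conditions on $N$ and the fleet.*

*Proof.* Add a variable $f_e\ge0$ to (6) for each move. It enters the circulation constraint and the last constraint, and its cost enters the objective. Set $y_s=0$ at states with no outgoing trip, and exempt these coordinates from the definition of a positive point. The proof of Lemma 1 applies, with $\tau_e>0$ keeping the new variables bounded.

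Given a positive feasible point, start move $e$ with probability $f_e/\sum_{e':o(e')=o(e)}f_{e'}$. Then $f$ solves the traffic equations, so (2) and (3) hold with moves included in $d_v$. All revenue and cost terms of type $k$ are multiplied by $\theta_k$, and Lemmas 2–5 are unchanged. The instances of Lemma 6 remain admissible. ∎

## 6. Destination-Aware Dispatch

Suppose now that states are locations and all types share one arc set, while revenue functions and travel times depend on the type. Let the platform see the destination before selecting a vehicle. Offer probabilities then depend on the arc, and they sum to at most one for each arc. In this section, a static policy has fixed prices and assigns each request on arc $e$ to type $k$ with a fixed probability $y_{ke}$. The request is lost if that type has no idle vehicle at the origin.

**Theorem 4.** *In this model, if $c\ge N$, the worst-case ratio lies between $\Gamma_{c,C,N}-N/c$ and $\Gamma_{c,C,N}$.*

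For $N\ge3$, the loss $1-\Gamma_{c,C,N}$ is of order $\sqrt{N/c}$, by (F1) and (13) below. Thus the leading term of the loss is unchanged when $c/N$ is large.

*Proof.* We apply the balanced policy of Banerjee et al. (2022) and Benjaafar and Shen (2023) to each type. The proof of Lemma 1 bounds the dynamic value by the maximum of $\sum_{k,e}y_{ke}r_k^e(f_{ke}/y_{ke})$. The constraints are that each $f_k$ is a circulation, $0\le f_{ke}\le\Lambda_{ke}y_{ke}$, $\sum_ky_{ke}\le1$, and $\rho_k:=\sum_ef_{ke}\tau_{ke}\le C_k$.

Take a positive feasible point, with rates $f_{ke}/y_{ke}$ and assignment probabilities $y_{ke}$. Type $k$ evolves as a separate network with rates $f_{ke}$. It therefore earns the fraction $R_n(\mathbf 1_N,\rho_k)\ge R_n(\mathbf 1_N,n)$ of its objective terms, where $n=C_k$. At $w=\mathbf 1_N$, the ratio $R_n$ is the probability that a location is nonempty. Since $\partial_\rho G_n=G_{n-1}$, (F3) gives
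$$
-\partial_\rho R_n=R_n(R_n-R_{n-1})\le R_n^2/n\le1/n.
$$
Hence $R_n(\mathbf 1_N,n)\ge\gamma_{n,N}-N/n$, which proves the lower bound.

The upper bound follows from Lemma 6 with one type. In that instance $yr(\lambda)\le r(y\lambda)$ for $y\in[0,1]$, so discarding requests does not help a static policy. ∎

## Appendix. Omitted Proofs

**Proof of Lemma 1.** Fix a policy and a horizon $L$. Let $y_s$ be the expected time average of the total offer probability of vehicles in state $s$. Let $f_e$ be the expected number of trips started on $e$, divided by $L$. Then $f_e$ is also the expected time average of $\sum_v\phi_v\lambda_v^e$, summed over the vehicles in state $o(e)$. Hence $f_e\le\Lambda_ey_{o(e)}$ and $\sum_k\alpha_{ki}\le1$. By Jensen's inequality, the expected average revenue is at most the objective of (6). Inflow and outflow at each state differ by at most $C/L$.

Truncate each travel time $D_e$ at $M$. For each vehicle, the idle time in $[0,L]$ and the truncated trips started in $[0,L]$ occupy disjoint parts of $[0,L+M]$. Travel times are independent of the history at their start, so
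$$
|\alpha_k|+\sum_{e\in\mathcal A_k}f_e\,\mathbb E\min\{D_e,M\}\le C_k(1+M/L).
$$
Let $L\to\infty$ along a sequence on which the limit superior is attained and $(y,f)$ converges. Then let $M\to\infty$. The limit point is feasible and the objective is continuous, so $\mathcal R^*\le\bar{\mathcal R}$.

Strong connectivity provides a positive circulation. Choosing $y$ large and scaling $(y,f)$ down gives a positive feasible point. Its convex combinations with an optimizer prove the second claim. ∎

**Proof of Lemma 3.** We use the following theorem of Ball (1988, Theorem 5); see also Brazitikos et al. (2014, Theorem 2.5.5). If $F$ is an integrable log-concave function with $F(0)>0$, and $p>0$, then
$$
x\mapsto\Big(\int_0^\infty F(sx)\,s^{p-1}\,ds\Big)^{-1/p}
$$
is convex on the cone where the integral is positive.

Let $P=\prod_{u\ne v}Y_u$ and $H(z)=\mathbb EP(T+z)/\mathbb EP(T)$. Since $P$ is a product of nonnegative affine functions, $H$ is log-concave on $\mathbb R_+^N$ (Prékopa 1973). Write $H=1+\sum_{j\ge1}H_j$, where $H_j$ is a homogeneous polynomial of degree $j$, and set
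$$
\Xi=\sum_{j\ge1}(j-1)!\,H_j.
$$

*Step 1: $e^{-\Xi}$ is convex on the simplex $\{z\ge0:|z|\le1\}$.* Let $F(z_0,z)=e^{-z_0}H(z)$ on the cone $\{z\ge0,\ |z|\le z_0\}$, and let $F=0$ elsewhere. This function is integrable and log-concave, with $F(0)=1$. For $z$ in the simplex,
$$
\frac{\int_0^\infty F(s,sz)s^{p-1}ds}{\int_0^\infty e^{-s}s^{p-1}ds}=1+\sum_{j\ge1}p(p+1)\cdots(p+j-1)H_j(z)=1+p\,\Xi(z)+O(p^2).
$$
By Ball's theorem, this expression raised to the power $-1/p$ is convex in $z$. Let $p\downarrow0$.

*Step 2: supporting hyperplanes at the vertices.* Put $\mathbf e_0=0$ and $\partial_0=0$. For $0\le i,j\le N$, define
$$
M_{ij}=1+(\mathbf e_j-\mathbf e_i)\cdot\nabla\Xi(\mathbf e_j).
$$
The tangent inequality for $e^{-\Xi}$ at $\mathbf e_j$, evaluated at $\mathbf e_i$, is
$$
M_{ij}\le e^{\Xi(\mathbf e_j)-\Xi(\mathbf e_i)}. \tag{11}
$$
Let $U$ be an independent exponential variable with mean one. Homogeneity gives $\mathbb E[(\partial_iH)(Uz)]=\partial_i\Xi(z)$ and $\mathbb EH(Uz)=1+z\cdot\nabla\Xi(z)$. Therefore
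$$
M_{ij}=\frac{\mathbb E\big[(P-\partial_iP)(T+U\mathbf e_j)\big]}{\mathbb EP(T)}. \tag{12}
$$

*Step 3: the comparison.* Put $a_{v0}=d_v$ and $b_{v0}=0$. The product rule and (3) give
$$
\mathbb E\big[Y_v(T)\,(P-\partial_iP)(T)\big]=Z(1-b_{vi}).
$$
For every polynomial $h$ and $j\ge1$, we have $\mathbb E[T_jh(T)]=\mathbb Eh(T+U\mathbf e_j)$. Expanding $Y_v$, and using (12) and then (11), we obtain
$$
1-b_{vi}=\theta_v\sum_{j=0}^NM_{ij}a_{vj}\le\theta_v\,e^{-\Xi(\mathbf e_i)}\sum_{j=0}^Na_{vj}e^{\Xi(\mathbf e_j)},\qquad 0\le i\le N.
$$
Take reciprocals, multiply by $a_{vi}$, and sum over $i$. This yields $\sum_{i=0}^Na_{vi}/(1-b_{vi})\ge1/\theta_v$. ∎

**Proof of Lemma 4.** It suffices to bound the middle term of (10) by $(1-g)/g$. For part 2, $|a_v|\le N/c$ gives $g|a_v|/(1-g)\le\sqrt{N/c}=(1-g)/g$.

For part 1, consider on $[0,1]$ the function
$$
h(x)=x\,\frac{g(1-x)}{1-g(1-x)}=\frac1m\Big(3m-2-D-\frac{(m-1)(2m-1)}D\Big),\qquad D=m-1+mx.
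$$
It is concave. Its tangent at $x=1/m$ is $Ax+B$, where
$$
A=\frac{m^2-3m+1}{m^2},\qquad B=\frac{2m-1}{m^3},\qquad A+Bm=\frac{m-1}m=\frac{1-g}g.
$$
If $a,\beta\ge0$ and $\sigma=a+\beta\in(0,1]$, then $\beta\le\beta/\sigma$, and so
$$
a\frac{g\beta}{1-g\beta}\le\sigma h(a/\sigma)\le Aa+B(a+\beta).
$$
Thus the middle term of (10) is at most $A|a_v|+B(|a_v|+|\beta_v|)$. Note that $|a_u|\le1$ for every vehicle $u$.

If $m\ge\max\{C,2\}$, then $A+B>0$ and $|\beta_v|\le m-1$. If $m\ge\max\{N,3\}$, then $A>0$ and $|a_v|+|\beta_v|\le N\le m$. In either case the bound is at most $A+Bm$. ∎

**Proof of Lemma 5.** We first prove an estimate for one type. It compares the effect of a location's weight with the effect of travel load.

**Lemma 7.** *Let $J_n(u)=\sum_{l=0}^{n-1}(l+1)u^l\prod_{j=1}^l(1-j/n)$. Then $\Delta:=-\partial_\rho\log R_n\ge0$ and*
$$
-\partial_{w_i}\log R_n\ge\Delta\,J_n(w_iR_n).
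$$
*Moreover, $1/J_n(u)\le(1-u)^2+u(2+u)/n$ for $0\le u<1$.*

*Proof.* From (1), $\partial_\rho G_n=G_{n-1}$ and $\partial_{w_i}G_n=\sum_{l=0}^{n-1}w_i^lG_{n-1-l}$. Hence $\Delta=R_n-R_{n-1}\ge0$ and
$$
-\partial_{w_i}\log R_n=\sum_{l=0}^{n-1}w_i^l\,(R_n-R_{n-1-l})\prod_{j=1}^lR_{n-j}.
$$
By (F3), $R_n-R_{n-1-l}\ge(l+1)\Delta$ and $R_{n-j}\ge(1-j/n)R_n$. This proves the first inequality.

For the second, let $p_l=u^l\prod_{j=1}^l(1-j/n)$, which vanishes for $l\ge n$. Set
$$
A_1=\sum_lp_l,\qquad A_2=\sum_l(l+1)p_l=J_n(u),\qquad A_3=\sum_l\binom{l+2}2p_l.
$$
Sum the identity $p_{l+1}=u\big(1-\frac{l+1}n\big)p_l$ with weights $1$, $l+1$, and $\binom{l+2}2$. This gives
$$
1=(1-u)A_1+\frac unA_2,\qquad A_1=(1-u)A_2+\frac un(2A_3-A_2),\qquad(1-u)A_3\le A_2.
$$
Substitution yields $1\le\big[(1-u)^2+u(2+u)/n\big]A_2$. ∎

We now prove Lemma 5. Put $q=Ng-1$, which exceeds one in both cases of the lemma.

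*Step 1: two numerical inequalities.* For $n\ge N$, consider the one-type network with $(w,\rho)=(\mathbf 1_N,n-N)$, and write $\gamma=\gamma_{n,N}$. Each location is nonempty with probability $\gamma$. The number $I$ of idle vehicles has mean $n-\gamma(n-N)$. Given $I$, the vector of idle counts is uniform, so a given location is empty with probability $(N-1)/(I+N-1)$. Jensen's inequality gives
$$
1-\gamma\ge\frac{N-1}{n-\gamma(n-N)+N-1},
$$
which rearranges to $n(1-\gamma)^2\ge\gamma(N\gamma-1)$. Since $1/N<g\le\gamma_{C_l,N}$, it follows that
$$
C_l(1-g)^2\ge gq\qquad\text{for every type }l. \tag{13}
$$
We also have
$$
(1-g)\Big(1+\frac g{q-1}\Big)\Big(1+\frac{2+g}q\Big)<1. \tag{14}
$$
Indeed, if $N\ge10$ and $g\ge1/2$, the first two factors have product at most $7/12$, and the third is at most $13/8$. If $N\ge3$ and $g\ge7/8$, the three factors are at most $1/8$, $12/5$, and $36/13$.

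*Step 2: a short type leaves little load to the others.* Suppose that type $k$ is short. Put $n=C_k$, $\epsilon_i=1-\alpha_{ki}\ge0$, and $\rho=nd_k$. By Lemma 2, $\rho=n-N+|\epsilon|$. Inequality (10) gives $n(1-g)^2<(N-|\epsilon|)g^2$. Together with (13), this implies $g|\epsilon|<1$.

A vehicle $u$ of a type $l\ne k$ has $|a_u|\le|\epsilon|/C_l$ and $\theta_u\le g$. By (10) and (13),
$$
d_u+|a_u|\ge\frac1g-\frac1{C_l(1-g)}\ge\frac1g-\frac{1-g}{gq}=:\frac1{\bar g}. \tag{15}
$$
Here $1-\bar g=\kappa(1-g)$ with $\kappa=\big(1+\frac g{q-1}\big)^{-1}$, so $g<\bar g<1$.

*Step 3: removing the other types.* Take $\Phi$ from (5), and let $\Phi_u$ be the same function with the factor $Y_u$ removed from $P_k$. For a polynomial $h$ with nonnegative coefficients, $\mathbb E[T_jh(T)]\ge\mathbb Eh(T)$. Hence $\Phi\ge(d_u+|a_u|)\Phi_u$, and (15) gives $\Phi_u\le\bar g\Phi$. Integration by parts in $T_i$ now yields
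$$
\Phi(x+\mathbf e_i)-\Phi(x)=\sum_{u\text{ not of type }k}a_{ui}\,\Phi_u(x+\mathbf e_i)\le\bar g\,\epsilon_i\,\Phi(x+\mathbf e_i).
$$
Thus $\chi(x)=\Phi(x)\prod_i(1-\bar g\epsilon_i)^{x_i}$ is coordinatewise nonincreasing. Define
$$
\psi(x)=\frac{1-x}{1-\bar gx},\qquad w_i=\psi(\epsilon_i)\in[0,1].
$$
Then $\Phi(x)\alpha_k^x=\chi(x)w^x$. By (5) and (F4), applied with parameters $(w,\rho)$,
$$
\theta_k=R_n(w,\rho)\,\frac{\mathbb E\chi(X^{(n-1)})}{\mathbb E\chi(X^{(n)})}\ge R_n(w,\rho). \tag{16}
$$

*Step 4: comparison with the extremal network.* For $t\in[0,1]$, let
$$
w_i(t)=1-t(1-w_i),\qquad\rho(t)=n-N+\sum_i\psi(w_i(t)),\qquad\varphi(t)=R_n(w(t),\rho(t)).
$$
The function $\psi$ is its own inverse, so $\varphi(1)=R_n(w,\rho)$. Also $\varphi(0)=\gamma_{n,N}\ge g$. Lemma 7 gives
$$
(\log\varphi)'(t)\ge\Delta\sum_i(1-w_i)\Big[J_n\big(w_i(t)\varphi(t)\big)+\psi'\big(w_i(t)\big)\Big]. \tag{17}
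$$
For $x\in[0,1]$, Lemma 7 and (13) imply
$$
\frac1{J_n(gx)}\le(1-gx)^2+\frac{(2+g)(1-g)^2}q\le\Big(1+\frac{2+g}q\Big)(1-gx)^2.
$$
Moreover, $1-\bar gx\ge\kappa(1-gx)$, as one checks at $x=0$ and $x=1$. Hence
$$
-\psi'(x)=\frac{1-\bar g}{(1-\bar gx)^2}\le\frac{1-g}{\kappa(1-gx)^2}.
$$
By (14), these two bounds give $J_n(gx)+\psi'(x)>0$ on $[0,1]$. By compactness, this remains true with $J_n(g'x)$ in place of $J_n(gx)$ for some $g'<g$.

Since $J_n$ is nondecreasing, (17) shows that $\varphi'\ge0$ whenever $\varphi\ge g'$. As $\varphi(0)\ge g$, we obtain $\varphi(1)\ge g$. By (16), $\theta_k\ge g$, which contradicts the assumption that $k$ is short. ∎

**Proof of Lemma 6.** We adapt the cycle of Elmachtoub and Shi (2026, Lemma 5) to cover pauses, zero rates, and other types. Put $n=C_k$ and $m=\min\{n,N\}$. By (F1), (F2), and symmetry, the tangent plane of $1/R_n$ at $(\mathbf 1_m,n-m)$ gives constants $\xi,\zeta\ge0$ such that
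$$
\frac1{R_n(w,\rho)}\ge\xi|w|+\zeta\rho\quad\text{for }w\in\mathbb R_+^m,\qquad \xi m+\zeta(n-m)=\frac1{\gamma_{n,N}}. \tag{18}
$$
Let type $k$ move on a directed cycle through $m$ locations. For $\eta\in(0,1)$, every arc has $\Lambda_e=1$, an exponential travel time with mean $1/\eta$, and revenue rate
$$
r(\lambda)=\xi\min\{\lambda/\eta^2,1\}+\zeta\lambda/\eta.
$$
Every other type has one state at location 1, and one loop with zero travel time and zero revenue.

*Static policies.* If a rate on the cycle is zero, type $k$ makes a bounded number of trips. Since $r(\lambda)$ is at most a constant times $\lambda$, the average revenue is zero.

Otherwise we may assume that all rates are positive. Indeed, another type with rate zero affects type $k$ exactly as it would with a positive rate and no pause. On the cycle, take $f_e=1$ and $y_{o(e)}=1/\lambda^e$. Then $\rho=nd_k\ge m/\eta$. The function $\Phi$ is nondecreasing, because $\mathbb E[T^zT^x/x!]=(x+z)!/x!$ and $P_k$ has nonnegative coefficients. Thus (5) and (F4) give $\theta_k\le R_n(\alpha_k,\rho)$. By (4) and (18), the revenue is at most
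$$
R_n(\alpha_k,\rho)\big(\xi|\alpha_k|+\zeta m/\eta\big)\le1.
$$

*A dynamic policy.* Offer only type $k$. Use rate $\eta^2$ at a location with one idle vehicle of this type, and rate 1 at a location with more. This is a closed network with load-dependent rates. A count state with $h$ nonempty locations and $j$ traveling vehicles has stationary weight $\eta^{-2h-j}$ times a positive constant independent of $\eta$.

Since $h\le m$ and $h+j\le n$, the exponent $2h+j$ is largest exactly when $h=m$ and $j=n-m$. By Little's law, the revenue is $\xi\,\mathbb Eh+\zeta\,\mathbb Ej$. As $\eta\to0$, it converges to $1/\gamma_{n,N}$ by (18). Hence $\limsup_{\eta\to0}\mathcal R^{sta*}/\mathcal R^*\le\gamma_{n,N}$. ∎
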